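# Necessary and sufficient conditions for the convergence of state merging algorithms

Claude

*Autonomous unpublished manuscript*

**Keywords:** Grammatical inference, DFA, State merging, Characteristic sets, EDSM

**Abstract.** We characterize the state merging algorithms that identify DFAs in the limit. For algorithms that maximize a monotone score of the position and the evidence of a merge, the characterization is an explicit inequality on the score. When position is measured by depth, a second inequality characterizes the scores with polynomial characteristic sets. We also show that EDSM identifies only two languages if it counts merged states, and only finitely many if it counts merged labels.

## 1. Introduction

Inferring a deterministic finite automaton (DFA) from labelled strings is a basic problem of Grammatical Inference. Its usual correctness requirement is identification in the limit [2]: as the sample grows, the hypothesis must become correct and stay correct.

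State merging algorithms such as RPNI [4] and EDSM [5] store the sample in a tree and then collapse it, one pair of states at a time. They differ only in the rule that selects the pair. We ask which rules converge, and how much data they need.

### 1.1. An example of misleading evidence

Let the target be $a^*b$. Take any finite sample and a string $g=a^Nb$ longer than all of its strings. Add every $gw$ with $1\le |w|\le \ell$. The new strings are all negative, so the nodes $g$ and $ga$ agree on every nonempty suffix shorter than $\ell$. The evidence for merging them can be made arbitrarily large. Yet the merge is wrong, because $g$ is in the language and $ga$ is not.

Thus a rule must be able to distrust evidence that lacks a single string. For monotone scores, we will see that this is the only obstacle to convergence.

### 1.2. The relationship with earlier criteria

De la Higuera, Oncina and Vidal [6] gave a family of data-dependent algorithms that converge, possibly with exponential characteristic sets. García et al. [7,8] gave sufficient conditions for convergence and for polynomial characteristic sets, and showed that Blue Fringe has such sets.

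The closest work is that of Vilar [1], who allows any compatible pair to be merged. He proves that every data-independent order converges [1, Theorem 12]. His general criterion [1, Theorem 14] is that a rule converges if, beyond some sample, all the pairs it can select come from a finite set. He observes that this condition is not necessary, and leaves open both a characterization and the question of costs. He also exhibits one language that EDSM does not identify.

### 1.3. Objective of the paper

Our aim is to replace these sufficient conditions by exact ones.

- Theorem 2 weakens Vilar's hypothesis to a necessary and sufficient condition for arbitrary rules. This step is simple, and the condition still refers to runs and targets.
- Theorem 5, the main result, characterizes convergence for monotone scores by a condition on the score alone. It includes every data-independent order, as well as convergent rules outside the scope of [1, Theorem 14].
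- Theorem 7 characterizes the scores of depth and evidence that have polynomial characteristic sets.
- Theorem 9 shows that strictly monotone scores of the evidence alone need $k^{n-4}$ strings for $n$ states and $k$ letters. For fixed $k$, this is optimal up to a factor $O(n)$.
- Theorem 12 extends the failure of EDSM from one regular language to all but finitely many.

## 2. Basic concepts

Fix an alphabet $\Sigma$ with $k\ge2$ letters, among them $a$ and $b$. The empty string is $\lambda$, and logarithms are binary. A string $y$ *extends* $x$ if $x$ is a prefix of $y$, possibly equal to it. Two strings are *comparable* if one extends the other. For a finite set $X$, let $\mathrm{Pref}(X)$ consist of $\lambda$ and the prefixes of its strings, let $\mathrm{Suf}(X)$ be the set of their suffixes, and let $\|X\|=\sum_{x\in X}(|x|+1)$.

Let $L$ be regular. Its *quotients* $x^{-1}L=\{w: xw\in L\}$ are the states of its minimal automaton $\mathrm{Min}(L)$, and $n$ is their number. We write $x\equiv y$ if $x^{-1}L=y^{-1}L$. Two different quotients differ on a string of length at most $n-2$ [11]. Let $Z$ contain one such string for each pair of quotients.

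Let $\sigma(x)$ be the first string equivalent to $x$ in length-lexicographic order. The *kernel* is
$$K=\{\lambda\}\cup\{\sigma(x)c : x\in\Sigma^*,\ c\in\Sigma\}.$$
It contains every $\sigma(x)$ and has at most $nk+1$ strings, each of length at most $n$. The use of kernels and separating strings goes back to [3,4].

A *partial automaton* is a finite deterministic automaton in which transitions and labels (1 for accepting, 0 for rejecting) may be undefined. All its states are assumed reachable. We write $qw$ for the state reached from $q$ by $w$, and $[x]$ for the state reached from the initial state by $x$.

A *sample* is a finite set $Y$ of strings, labelled according to $L$. Its *prefix tree acceptor* (PTA) has the states $\mathrm{Pref}(Y)$, called *nodes*, and the transitions $x\to xc$. Exactly the nodes in $Y$ are labelled.

## 3. Merges

A *congruence* is an equivalence on states such that $p\sim q$ implies $pc\sim qc$ whenever both are defined. A pair of distinct states is *compatible* if the least congruence containing it has no class with both labels. *Merging* the pair means taking the quotient by that congruence.

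A *rule* selects a compatible pair, given the sample and the current automaton. Its *run* on $Y$ starts from the PTA and merges selected pairs until no compatible pair remains. This is Algorithm 1 of [1].

An automaton is *sound* if there is a map $\mu$ from its states to those of $\mathrm{Min}(L)$ that preserves the initial state and all defined transitions and labels. Necessarily $\mu([x])=x^{-1}L$. The PTA is sound. In a sound automaton, a pair of distinct states is *good* if $\mu(p)=\mu(q)$, and *bad* otherwise. A run *errs* at the first step, if any, at which it merges a bad pair.

The *evidence* $E(p,q)$ is the set of strings $w$ such that $pw$ and $qw$ are both defined and labelled. To keep it finite, we include only strings no longer than the longest string of $Y$. Throughout a run,
$$xw,\ yw\in Y\quad\Longrightarrow\quad w\in E([x],[y]).\tag{1}$$

**Lemma 1.** *Let $A$ be a sound automaton in a run on $Y$.*

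1. *Every good pair is compatible, and merging it preserves soundness.*
2. *If the run errs, no completion of its output recognizes $L$.*
3. *Suppose $K\subseteq Y$. If $[x]=[\sigma(x)]$ for all $x\in K$, then $A\cong\mathrm{Min}(L)$ and $A$ has no compatible pair. In particular, a run on $Y$ that does not err outputs $\mathrm{Min}(L)$.*
4. *The evidence of a compatible bad pair omits some string of $Z$.*

**Proof.** For (1), the kernel of the map $\mu$ is a congruence without conflicting labels, and it contains the pair. For (2), two inequivalent strings reach the same state of the output.

For (3), the states $[\sigma(x)]$ include the initial state, are labelled, and satisfy $[\sigma(x)]c=[\sigma(xc)]$. Hence they are all the states, $\mu$ is an isomorphism, and any two states are led to opposite labels by some string. A run that does not err ends with no good pair, so its output satisfies the hypothesis.

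For (4), a string of $Z$ that separates $\mu(p)$ from $\mu(q)$ would lead to opposite labels if it were in $E(p,q)$. □

## 4. Samples and learning

A rule *identifies* $L$ if, along every increasing sequence of samples with union $\Sigma^*$, its output eventually always recognizes $L$. It *converges* if it identifies every regular language.

A finite set $X$ is *characteristic* if the output recognizes $L$ on every sample $Y\supseteq X$. The rule has *polynomial characteristic sets* [9] if every regular language has one with $\|X\|$ bounded by a fixed polynomial in $n$.

### 4.1. Arbitrary rules

**Theorem 2.** *For any rule and any regular language $L$, the following are equivalent.*

- *(a) The rule identifies $L$.*
- *(b) $L$ has a characteristic set.*
- *(c) There are finite sets $M\subseteq\Sigma^*$ and $F\subseteq\Sigma^*\times\Sigma^*$ such that, whenever a run on some $Y\supseteq M$ errs, the pair merged at that step is $([x],[y])$ for some $(x,y)\in F$.*

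**Proof.** The equivalence of (a) and (b) is the standard locking argument [12]. Clearly (b) implies (a). If (b) fails, choose successively samples $Y_i\supseteq Y_{i-1}\cup\Sigma^{\le i}$ on which the output is wrong. Then (a) fails.

By Lemma 1(2), (b) implies (c) with $F=\emptyset$. Given (c), put
$$X=M\cup K\cup\{xz,\ yz : (x,y)\in F,\ z\in Z\}.$$
By (1) and Lemma 1(4), on a sample containing $X$ no pair of $F$ reaches a compatible bad pair. So the run does not err, and Lemma 1(3) applies. □

The hypothesis of [1, Theorem 14] confines every selected pair to a finite set, so it is a special case of (c).

### 4.2. Scores

Merging heuristics commonly prefer early pairs, well-supported pairs, or a combination of the two. The following definition allows any monotone combination.

A *position function* $\rho$ assigns a natural number to each unordered pair of distinct strings, and takes each value finitely often. Examples are the index in a fixed list of all pairs, and the *depth* $\max(|x|,|y|)$. The *position* of a pair of states $(p,q)$ is the least $\rho(x,y)$ with $[x]=p$ and $[y]=q$.

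A *score* is a real function $s(i,W)$ of a natural number and a finite set of strings. It is nonincreasing in $i$ and nondecreasing in $W$. It is *strict* if $W\subsetneq W'$ implies $s(i,W)<s(i,W')$. The score of a pair is the value of $s$ at its position and evidence. A rule is *greedy* if it always selects a compatible pair of maximum score. Greedy rules for $(\rho,s)$ differ only in how they break ties.

We say that $(i,V)$ *beats* $(j,z)$ if
$$s(j,W)<s(i,V)\qquad\text{for every finite } W \text{ with } z\notin W.$$
This relation is preserved when $V$ or $j$ is enlarged.

### 4.3. A family of traps

In the example of Section 1.1, the added strings might also support correct merges, and these might remove the wrong pair before it is selected. We now construct targets for which this cannot happen, in any order of merging.

For $d\ge0$ and $z\in\Sigma^*$, let
$$L_{d,z}=a^d\{a,ba\}^*bb\,z.$$
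Its infinite quotients are those of $\lambda,a,\dots,a^d$ and $a^db$. They are distinct because their shortest strings have different lengths. The remaining quotients are $|z|+1$ singletons and $\emptyset$. Thus $L_{d,z}$ has $d+|z|+4$ states, and each $a^t$ with $t<d$ is equivalent to no other string.

**Lemma 3.** *Let $L=L_{d,z}$, let $X$ be finite, and let $m\ge0$ be least with $2^m>|X|$. There are distinct strings $g,g'$ of length at most $d+2m+3$ with the following property. For every finite $W$ with $z\notin W$, there is a sample $Y\supseteq X$ on which every run that does not err has a step where:*

1. *the merged pair has evidence contained in $\mathrm{Suf}(X)$, and one of its states is reached by no string shorter than $d$;*
2. *$([g],[g'])$ is a compatible bad pair whose evidence contains $W$.*

**Proof.** The $2^m$ strings of $a^d\{aa,ba\}^mbb$ have equal length, so one of them, $g$, is not in $\mathrm{Pref}(X)$. Let $g'=gc$, where $c$ is a letter with which $z$ does not begin. Put
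$$Y=X\cup\{g'\}\cup gW\cup g'W.$$
The quotient of $g$ is $\{z\}$, that of $g'$ is empty, and those of the proper prefixes of $g$ are infinite. Since $gz\notin Y$, every string of $Y$ that extends $g$ is negative.

Call a node *idle* if its quotient is empty and it either extends $g$ or does not extend $a^d$. Descendants of idle nodes are idle. Therefore, as long as a run merges pairs of idle states, it identifies only idle nodes. Each other node is then a state by itself, reached by a single string.

Statement 2 holds throughout this phase. Indeed, the idle states and the extensions of $g$ form a set that is closed under transitions and has no label 1. Collapsing this set is a congruence without conflicts, so $([g],[g'])$ is compatible. Its evidence contains $W$ by (1).

Hence the run cannot stop in this phase. If it does not err, there is a first step at which it merges a good pair with a non-idle member $x$. This node extends $a^d$, since otherwise it would be some $a^t$ with $t<d$, which has no equivalent partner. It remains to bound the evidence.

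Suppose that a non-idle member of the pair, say $x$, is incomparable with $g$. It has no idle descendant, and its labelled descendants belong to $X$. So the evidence is contained in $\mathrm{Suf}(X)$.

Otherwise $x$ is comparable with $g$, and its quotient is nonempty. Its partner $x'$ is then also non-idle and comparable with $g$. Both are prefixes of $gz$. Since they are distinct and equivalent, both are proper prefixes of $g$.

Write $g=xy=x'y'$, with $|y|<|y'|$ say. If $y$ were a prefix of $y'$, then $x'y$ would be a proper prefix of $g$ equivalent to $g$, which is impossible. So no string begins with both $y$ and $y'$.

A path from $x$ that avoids $g$ meets no idle node. Thus, for $w$ in the evidence, either $w$ begins with $y$ or $xw\in X$. The same holds for $x'$ and $y'$. Hence $w\in\mathrm{Suf}(X)$. □

A single way of breaking ties serves for all these targets. The unique shortest string of $L_{d,z}$ is $a^dbbz$, and it determines $d$ and $z$. The *adverse* greedy rule checks whether the sample has a unique shortest positive string, of this form. If so, it prefers, among the pairs of maximum score, one whose least access strings are inequivalent for $L_{d,z}$. It breaks the remaining ties in any fixed way.

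**Corollary 4.** *Let $X$ be characteristic for $L_{d,z}$ and a greedy rule. Let $j=\rho(g,g')$, with $g,g'$ as in Lemma 3. Suppose that $\rho(x,y)\ge i$ whenever $|x|\ge d$.*

1. *If the rule is adverse and $a^dbbz\in X$, then $(i,\mathrm{Suf}(X))$ beats $(j,z)$.*
2. *If $s$ is strict, then $(i,V)$ beats $(j,z)$ for every finite $V\supsetneq\mathrm{Suf}(X)$.*

**Proof.** Let $W$ be finite with $z\notin W$. The run on the sample of Lemma 3 does not err, because $X$ is characteristic. At the step given by the lemma,
$$s(j,W)\le \text{score of }([g],[g'])\le\text{score of the merged pair}\le s(i,\mathrm{Suf}(X)).$$
In case 1 the middle inequality is strict. In case 2 the last term is less than $s(i,V)$. □

### 4.4. The scores that converge

**Theorem 5.** *Let $\rho$ be a position function and $s$ a score. All greedy rules converge if and only if*

> **(C)** *for every $i$ and every string $z$, there are a finite set $V$ and a number $j$ such that $(i,V)$ beats $(j,z)$.*

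*If $s$ is strict and (C) fails, no greedy rule converges.*

**Proof.** Assume (C) and fix $L$. Let $i$ be the largest $\rho(x,\sigma(x))$ over the strings $x\in K$ with $x\ne\sigma(x)$. Since $Z$ is finite, there are a finite $V\ni\lambda$ and a number $j$ such that $(i,V)$ beats $(j,z)$ for all $z\in Z$.

Suppose that a greedy run on $Y\supseteq KV$ errs. By Lemma 1(3), at that step some $x\in K$ has $[x]\ne[\sigma(x)]$. This pair is good, hence compatible, and its score is at least $s(i,V)$ by (1). By Lemma 1(4), every compatible bad pair of position at least $j$ has a lower score. So the merged pair has position less than $j$. Thus Theorem 2(c) holds with $M=KV$ and $F=\{(x,y):\rho(x,y)<j\}$.

Conversely, suppose that the adverse rule converges, or that $s$ is strict and some greedy rule converges. Given $i$ and $z$, choose $d$ larger than the length of every string that occurs in a pair with $\rho<i$. By Theorem 2, $L_{d,z}$ has a characteristic set, and we may add $a^dbbz$ to it. Corollary 4 provides $V$ and $j$. □

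In particular, whether all greedy rules converge does not depend on $\rho$.

**Corollary 6.** *The following hold for every position function and every greedy rule.*

1. *(Fixed order.) The score $-i$ gives convergence.*
2. *(Penalized evidence.) The score $f(i)|W|-h(i)$ never gives convergence, for any positive nonincreasing $f$ and any nondecreasing $h$.*
3. *(Weighted evidence.) For positive weights $\omega$, the score $\sum_{w\in W}\omega(w)$ gives convergence if and only if $\sum_{w\in\Sigma^*}\omega(w)<\infty$. For $\omega(w)=\gamma^{|w|}$, this means $\gamma<1/k$.*
4. *(Capped evidence.) The score $\min(|W|,T)+1/(i+2)$ gives convergence for every natural number $T$.*

**Proof.** In 1 and 4 take $j=i+1$, with $|V|\ge T$ in 4. In 3 with a finite sum, take $V$ such that the total weight outside $V$ is less than $\omega(z)$. In 2, and in 3 with an infinite sum, the score is strict and each $s(j,\cdot)$ is unbounded on the sets that omit $z$. □

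Item 1 recovers [1, Theorem 12]. The convergent rules of item 3 do not satisfy the hypothesis of [1, Theorem 14]. To see this, let $L=\Sigma^*$ and let $M$ and $F$ be finite. Choose $z$ longer than the strings of $M$, and a set $V$ that outscores every set omitting $z$. Take distinct strings $x,y$ long enough that, in the PTA of $M\cup xV\cup yV$, no pair of $F$ has $z$ in its evidence. Then $(x,y)$ outscores all those pairs, so the first merge lies outside $F$.

### 4.5. The size of characteristic sets

The quantitative form of (C) says that the depth $j$ may exceed $i$ only by a logarithmic amount.

**Theorem 7.** *Let $\rho$ be the depth. All greedy rules have polynomial characteristic sets if and only if*

> **(P)** *there is a constant $c>0$ such that, for all $n\ge2$, $d\le n$ and $|z|\le n$, some $V$ with $\|V\|\le n^c$ makes $(d,V)$ beat $(d+\lceil c\log n\rceil,z)$.*

*If $s$ is strict and (P) fails, no greedy rule has polynomial characteristic sets.*

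**Proof.** Assume (P). For $n=1$ the set $K$ is characteristic, so let $L$ have $n\ge2$ states. Put $h=\lceil c\log n\rceil$. Let $V$ consist of $\lambda$ and the strings of the sets given by (P) for all $d\le n$ and $z\in Z$. Define
$$X=KV\cup K\Sigma^{\le h}Z.$$
The second term has the form of Chow's test suites [13]. Since $k$ is fixed, $\|X\|$ is polynomial in $n$.

Consider a sound automaton that has a compatible pair, in a run on $Y\supseteq X$. By Lemma 1(3), there is a shortest $x\in K$ with $[x]\ne[\sigma(x)]$. Let $d=|x|\le n$. This good pair has score at least $s(d,V)$.

By induction on $|y|$ and the minimality of $d$, we have $[y]=[\sigma(y)]$ for all $|y|<d$. So every string of length at most $d$ reaches the same state as some string of $K$. Consequently, every state reached by a string of length at most $d+h$ is reached by a string of $K\Sigma^{\le h}$.

By (1), a pair of depth at most $d+h$ has all of $Z$ in its evidence. It cannot be both compatible and bad. A deeper compatible bad pair omits some $z\in Z$ from its evidence, so it scores less than $s(d,V)$. Hence the run never errs, and $X$ is characteristic.

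Conversely, suppose that the adverse rule has polynomial characteristic sets, or that $s$ is strict and some greedy rule has them. Let $n\ge 2$ and $d,|z|\le n$. The language $L_{d,z}$ has at most $2n+4$ states. So it has a characteristic set $X\ni a^dbbz$ with $\|X\|\le n^e$, for a fixed integer $e$.

In Lemma 3 we have $m\le e\log n+1$, and hence $\rho(g,g')\le d+(2e+5)\log n$. The set $V=\mathrm{Suf}(X)\cup\{a^{n^e}\}$ properly contains $\mathrm{Suf}(X)$, and
$$\|V\|\le n^{2e}+n^e+1\le n^{2e+5}.$$
Corollary 4 with $i=d$ gives (P) with $c=2e+5$. □

For instance, the capped score of Corollary 6 satisfies (P) for every $T$.

Restricting evidence-driven merging to a window near the root is a known heuristic [5,10]. Theorem 7 determines how wide a window of levels can be. Let $\beta:\mathbb N\to\mathbb N$ be nondecreasing, and consider the strict score
$$s_\beta(d,W)=\frac{|W|}{|W|+1}-\beta(d).$$
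It groups the depths into windows on which $\beta$ is constant, and selects the largest evidence in the first window that has a compatible pair.

**Corollary 8.** *Let $\rho$ be the depth. A greedy rule for $s_\beta$ converges if and only if $\beta$ is unbounded. It has polynomial characteristic sets if and only if, for some $c$, $\beta(d+\lceil c\log d\rceil)>\beta(d)$ for all $d\ge2$.*

**Proof.** Whatever $V$ is, $(d,V)$ beats $(j,z)$ exactly when $\beta(j)>\beta(d)$. Apply Theorems 5 and 7. In (P) the strongest requirement is at $n=\max(d,2)$, and the cases $d<2$ are covered by increasing $c$. □

If the position is ignored altogether, the cost is exponential.

**Theorem 9.** *Let $s$ be strict and independent of the position. For every $n\ge4$ there is an $n$-state language whose characteristic sets, for every greedy rule, have at least $k^{n-4}$ strings. For a suitable such score, $3nk^{n-1}$ strings suffice for every $n$-state language and every greedy rule.*

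**Proof.** Write $z'\preceq z$ if, for every finite $V$ omitting $z'$, some finite $W$ omitting $z$ has $s(W)\ge s(V)$. This relation is transitive. It is also total: if $z'\not\preceq z$, then some $V$ omitting $z'$ outscores all the sets omitting $z$, so $z\preceq z'$.

Let $z$ be a greatest string of length $n-4$ for $\preceq$. The language $L_{0,z}$ has $n$ states. Suppose it has a characteristic set $X$ with $|X|<k^{n-4}$. Each string has at most one suffix of length $n-4$, so some $z'$ of that length is not in $\mathrm{Suf}(X)$. Choose a finite $V\supsetneq\mathrm{Suf}(X)$ that omits $z'$. By Corollary 4(2) with $i=d=0$, the set $V$ outscores every finite set omitting $z$. This contradicts $z'\preceq z$.

For the upper bound, let $\nu(w)\ge1$ be the index of $w$ in length-lexicographic order, and let $s(W)=\sum_{w\in W}2^{-\nu(w)}$. If $W$ omits some $z\in Z$, then
$$s(W)<1-2^{-\nu(z)}\le s(\Sigma^{\le n-2}).$$
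The proof of Theorem 5 therefore applies with $V=\Sigma^{\le n-2}$, $j=0$ and $F=\emptyset$. So $KV$ is characteristic, and it has at most $(nk+1)\cdot 2k^{n-2}\le 3nk^{n-1}$ strings. □

### 4.6. The case of EDSM

EDSM selects, among all compatible pairs, one whose merge most reduces a count. The *state version*, studied in [1], counts all states. The *label version*, from [5], counts labelled states. We call the reduction the *gain* of the pair. The gain is not a function of position and evidence, so a separate argument is needed.

A *parity language* is, for some $\Gamma\subseteq\Sigma$, the set of strings with an even number of letters from $\Gamma$, or its complement. There are $2^{k+1}$ of them, including $\emptyset$ and $\Sigma^*$.

For quotients $R,R'$, let $\mathrm{Ag}(R,R')=\{t: t\in R\Leftrightarrow t\in R'\}$. A state of $\mathrm{Min}(L)$ is *recurrent* if it can be reached from every state that it reaches.

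**Lemma 10.** *Let $L$ be regular and not a parity language. There are a recurrent state $R$, a state $R'\ne R$, a nonempty string $x$ and a string $t_0\in\mathrm{Ag}(R,R')$ such that $t_0$ and $x$ have no common nonempty prefix, and every extension of $x$ has an extension in $\mathrm{Ag}(R,R')$.*

**Proof.** Call a set *dense* if every string has an extension in it. If some $\mathrm{Ag}(R,R')$ with $R$ recurrent and $R'\neq R$ is dense, take $x=a$ and let $t_0$ extend $b$.

Otherwise, take any such pair $R,R'$ and a string $y$ with no extension in $\mathrm{Ag}(R,R')$. Then $R_1=y^{-1}R$ and $R_2=y^{-1}R'$ are complementary. By extending $y$, we may assume that both are recurrent. If they were the only states, every letter would fix both or swap them, and $L$ would be a parity language.

So there is a third state $R_3$. The sets $\mathrm{Ag}(R_1,R_3)$ and $\mathrm{Ag}(R_2,R_3)$ partition $\Sigma^*$. Say the first contains $\lambda$. The second is not dense, so all extensions of some nonempty $x$ lie in the first. Take the states $R_1,R_3$ and $t_0=\lambda$. □

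A list of strings is *$h$-scattered* if no string of length $h$ occurs at two different places in it, whether in one member or in two.

**Lemma 11.** *Given $B$ and $m$, for all large $h$ there are strings $y_0,\dots,y_m$ of length $20h$ such that the list $(\alpha_iy_i\eta_i)_{i=0}^m$ is $h$-scattered for all strings $\alpha_i,\eta_i$ of length at most $B$.*

**Proof.** Removing $B$ letters from each end of a repeated factor shows that it suffices to make $(y_i)$ an $(h-2B)$-scattered list. Choose all letters independently and uniformly. Factors of length $h-2B$ at two given places coincide with probability $k^{-(h-2B)}$, even if they overlap. The union bound $(20h(m+1))^2k^{-(h-2B)}$ tends to zero. □

**Theorem 12.** *However ties are broken, the state version of EDSM identifies exactly two regular languages, $\emptyset$ and $\Sigma^*$. Every regular language identified by the label version is a parity language.*

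**Proof.** The languages $\emptyset$ and $\Sigma^*$ have no bad pairs, so every rule identifies them. Let $L$ be any other regular language, and in the label version assume that it is not a parity language. Given a finite $X$, we build a sample $Y\supseteq X$ on which the first merge is bad. The result then follows from Lemma 1(2) and Theorem 2.

*The sample.* In both versions, the strings $y_i$ come from Lemma 11.

- In the state version, let $m=1$, $u=y_0$, $t_1=y_1$ and $T=\{t_1\}$. Fix in advance one string in $L$ and one outside $L$, and let $v$ be the one whose label differs from that of $u$. Put $X_0=X$, $g_1=vt_1a$ and $\tau=20h+1$.
- In the label version, take $R,R',x,t_0$ from Lemma 10, and fix strings $x_0$ and $v$ that reach $R$ and $R'$. Let $m=|X|+1$. Choose $u=x_0y_0\eta_0$ reaching $R$, and $t_i=xy_i\eta_i\in\mathrm{Ag}(R,R')$ for $1\le i\le m$. Shortest paths in $\mathrm{Min}(L)$ and in its square give $|\eta_i|\le n^2$. Put $T=\{t_0,\dots,t_m\}$, $X_0=X\cup\{vt_0\}$, $g_i=vt_i$ for $i\ge 1$, and $\tau=m+1$.

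Let $g_0=u$. All paddings are bounded independently of $h$. We may therefore choose $h$ so that $g_0,\dots,g_m$ is $h$-scattered, $h>|\mathrm{Pref}(X_0)|$ and $h\ge|v|+2$. Put
$$Y=X_0\cup\{g_1,\dots,g_m\}\cup uT.$$
Then $u\not\equiv v$, and exactly $\tau$ counted nodes extend $u$.

No string of length $3h$ occurs twice in a node. For a prefix of $ut_i$ with $i\ge1$, the boundary after $u$ cuts two such occurrences into at most three aligned pieces. One piece has length at least $h$, which contradicts scatteredness. For a prefix of $ut_0$, the first $h$ letters of both occurrences would lie in $u$. The other nodes are short or are prefixes of some $g_i$.

*The effect of a merge.* Let $p\ne q$ be nodes with $|p|\le|q|$. Let $N(y)$ be obtained from $y$ by replacing the prefix $q$ by $p$ for as long as possible. Call $y$ *moved* if it extends $q$.

If $q=pr$, a moved string has the form $y=qr^jw$ with $j$ maximal, and $N(y)=pw$. If $p$ is not a prefix of $q$, only one replacement is possible, and we use the same notation with $j=0$. Call $|qr^j|$ the *cut* of $y$. When $j\geq 1$, the string $r^j$ occurs twice in $y$. So for nodes $|r^j|<3h$, and the cut is less than $|q|+3h$.

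We have $N(p)=N(q)$, and $N(yc)=N(N(y)c)$ for every letter $c$. Hence merging $(p,q)$ identifies only nodes with the same image under $N$. The gain is thus at most the number of counted nodes minus the number of their images. Since $N$ fixes the unmoved nodes, the gain is at most the number of moved counted nodes.

For $(p,q)=(v,u)$, each moved node $ut$ has the unmoved node $vt$ as its image. The merge identifies exactly these pairs of nodes. In the label version their labels agree. In the state version the only labelled moved node is $ut_1$, and $vt_1$ is unlabelled. So $(v,u)$ is a compatible bad pair with gain $\tau$.

It remains to show that every good pair $(p,q)$ has gain less than $\tau$.

*Case 1: $|q|<h$.* All cuts are less than $4h$. Let $y$ be a node with $|N(y)|\ge2h$. The letters $h+1,\dots,2h$ of $N(y)$ form a factor of the first $6h$ letters of $y$, and hence of some $g_i$ comparable with $y$. By scatteredness, this factor determines $i$ and its place in $g_i$. It therefore determines the prefix of $y$ that ends with it. The rest of $y$ is the rest of $N(y)$, so $N(y)$ determines $y$.

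Thus no node of length at least $6h$ is identified with another node. The gain is at most $|\mathrm{Pref}(X_0)|+12h<\tau$ in the state version, and at most $|X_0|\le m<\tau$ in the label version.

*Case 2: $|q|\ge h$ and $q$ is not a prefix of $u$.* If $q$ properly extends $u$, fewer than $\tau$ counted nodes move. Indeed, $u$ does not move in the state version, and one of $ut_0,ut_1$ does not move in the label version.

Otherwise $q$ is a prefix of one $g_i$ with $i\ge1$, and of no other string of $Y$. The number of moved counted nodes is then $|g_1|-|q|+1\le20h$ in the state version, and 1 in the label version. Both are less than $\tau$.

*Case 3: $|q|\ge h$ and $q$ is a prefix of $u$.* The strings of $Y$ that move are those of $uT$. Suppose that the gain is at least $\tau$. Write $ut_1=qr^jw$, with cut $\kappa$. Then $|w|>17h$. Let $w'$ be the prefix of $w$ of length $3h$.

We claim that $pw'$ is an unmoved node. In the label version, exactly $\tau$ counted nodes move, so each has an unmoved counted node as its image. In particular $pw$ is an unmoved node, and so is its prefix $pw'$. In the state version, suppose the claim fails. The unmoved nodes are closed under prefixes, so the moved nodes of length at least $\kappa+3h$ have distinct images, none of them an unmoved node. The gain is then at most $\kappa+3h-|q|<6h$, a contradiction.

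The node $pw'$ is too long to be in $\mathrm{Pref}(X_0)$. It is not a prefix of $u$, since $w'$ would then occur in $ut_1$ after both $|p|$ and $\kappa$ letters, with $|p|<|q|\le\kappa$. Hence $pw'$ is a prefix of some $g_i$ with $i\ge1$.

Next, $\kappa\le|u|$. This is clear if $j=0$. If $j\ge1$, then $p$ is a common prefix of $u$ and $g_i$, so $|p|<h$. Also $|r|\le|r^j|<3h$, which gives $\kappa<7h$.

We can therefore write $u=qr^je$ and $w=et_1$. The first $h$ letters of $w'$ occur in $g_i$, so they do not occur in $u$. Hence $|e|<h$. Then $w'$ contains the first $h$ letters of $t_1$, which thus occur in $g_i$ immediately after the prefix $pe$. Scatteredness forces $i=1$ and $pe=v$. Since the pair is good, $u=qr^je\equiv pe=v$, a contradiction.

Every good pair thus gains less than $(v,u)$, and the first merge is bad. □

## 5. Conclusions

A monotone score guarantees convergence exactly when finite evidence at any given position can outrank all sufficiently late evidence that lacks a given string. For depth, it guarantees polynomial characteristic sets exactly when polynomial evidence and a logarithmic delay suffice. These criteria separate several natural modifications of evidence counting. Caps and summable weights give convergence, while additive and multiplicative penalties on the position do not.

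Some questions remain. The explicit criteria concern monotone scores, and for other rules we have only Theorem 2. Our negative results use two letters, so the unary case is not covered. We have also not determined whether the label version of EDSM can identify the nontrivial parity languages.
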